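# Stochastic Convex Optimization with Heavy Tails: Exact Error Exponents and Optimal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best exponential rate at which a stochastic subgradient method can reduce its probability of missing a given accuracy $\varepsilon$. The objective is any convex function on the Euclidean unit ball, and the stochastic subgradients have $p$-th moment at most one, for some $p>1$. For $p\ge2$, the minimax failure probability after $n$ queries is $(1-\varepsilon^2)^{n/2+o(n)}$ in every dimension. For $p<2$, this formula persists when $\varepsilon^2\ge p(2-p)$, and a second explicit formula holds below that threshold. A one-pass method attains these rates, and its finite-sample guarantee identifies the optimal constant in the high-probability error bound. We also show that methods which converge on every instance must lose at least a factor of four in the exponent. For $p\ge2$ we find their optimal exponent, and a single method that attains it at all accuracies.

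## 1 Introduction

Stochastic convex optimization is a basic model of learning from noisy gradients. A learner minimizes a convex function over a ball of radius $R$, using $n$ unbiased subgradient estimates whose $p$-th moment is at most $M^p$. Since training is usually run once, the relevant guarantee is one that holds with high probability.

For $1<p\le2$, methods that clip large gradients reach an error of order $RM(\log(1/\delta)/n)^{1-1/p}$ with probability $1-\delta$, and this order is optimal (see Section 3). The order alone says little about reliability, because an undetermined constant in the error becomes an undetermined power of the failure probability. To our knowledge, the best constant has been unknown even for bounded gradients.

A benchmark comes from a much easier problem. If the objective is known to be one of two opposite linear functions, optimization reduces to a binary hypothesis test, whose error exponent is a Chernoff information. This leads to the question we answer: *can one method attain that exponent over all convex functions, in all dimensions, under nothing but a moment bound?*

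**Contributions.** We show that it can, for every $p\in(1,\infty]$. The method is projected subgradient descent with two changes. Gradient norms are compressed by the inverse hyperbolic sine, and each step applies a weight decay that grows with the observed gradient. For $p\ge2$ and $e^{-n}\le\delta<e^{-1}$, the smallest error that can be guaranteed with probability $1-\delta$ turns out to be
$$RM\sqrt{1-\delta^{2/n}}\,\Big(1+O\big(1/\sqrt{\log(1/\delta)}\big)\Big).$$
We obtain the corresponding formula for $p<2$. We also obtain the optimal leading constant when only the centered noise is subject to the moment bound.

This method is tuned to the target accuracy, and we prove that the tuning is essential. A method that converges on every instance can have, at accuracy $\varepsilon$, at most the optimal exponent for accuracy $\varepsilon/2$. For $p\ge2$, a method that learns its compression level online meets this bound at every $\varepsilon$ simultaneously.

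**Paper Outline.** Section 2 sets up the problem and the benchmark, and Section 3 discusses earlier work. Section 4 gives the optimal tuned method. Section 5 treats consistent methods and Section 6 treats centered noise. Section 7 lists what remains open. The longer proofs are in the supplementary material.

## 2 Problem

By rescaling, take $R=M=1$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. Fix $p\in(1,\infty]$. An *instance* is a convex function $f:\mathbb B\to\mathbb R$ together with an oracle. Queried at $x$, the oracle returns a vector $g$ such that, conditionally on the past,
$$\mathbf Eg\in\partial f(x),\qquad \mathbf E\|g\|^p\le1.$$
For $p=\infty$, the second condition means $\|g\|\le1$. Such an $f$ is 1-Lipschitz and has a minimizer $x^*$.

A *method* makes $n$ adaptive, possibly randomized queries $x_1,\dots,x_n$ and returns $\hat x\in\mathbb B$. Write $\Delta=f(\hat x)-f(x^*)$ and $\Delta_i=f(x_i)-f(x^*)$. The minimax failure probability and the minimax quantile are
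$$\delta_n^*(\varepsilon)=\inf_{\text{methods}}\ \sup_{\text{instances}}\mathbf P(\Delta>\varepsilon),\qquad \varepsilon_n^*(\delta)=\inf\{\varepsilon:\delta_n^*(\varepsilon)\le\delta\}.$$
Returning the origin gives $\Delta\le1$, so only $\varepsilon<1$ matters here.

Let $h_p=\sqrt{p(2-p)}$ for $p<2$, and $h_p=0$ for $p\ge2$. For $0<\varepsilon<1$, define
$$\beta_p(\varepsilon)=\begin{cases}\sqrt{1-\varepsilon^2},&\varepsilon\ge h_p,\\[2pt] 1-(2-p)(\varepsilon/h_p)^{p/(p-1)},&\varepsilon<h_p,\end{cases}\qquad E_p(\varepsilon)=-\log\beta_p(\varepsilon).\tag{1}$$
The function $E_p$ is a continuous increasing bijection from $(0,1)$ onto $(0,\infty)$.

The following parameters, all determined by $(p,\varepsilon)$, let us treat the two cases together:
$$\begin{gathered}h=\max\{\varepsilon,h_p\},\quad A=\operatorname{artanh}h,\quad C=\cosh A,\quad r=1+1/C,\quad w=(\varepsilon/h)^{C+1},\\ a=w(C-1),\quad S=(\varepsilon/h)^C\sinh A,\quad \beta=\beta_p(\varepsilon),\quad\lambda=S/\beta.\end{gathered}\tag{2}$$
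If $\varepsilon\ge h_p$, then $w=1$ and $r\le p$. If $\varepsilon<h_p$, then $r=p$. In both cases, substitution gives
$$\beta=1-\frac aC,\qquad S\varepsilon=ra,\qquad \varepsilon E_p'(\varepsilon)=\lambda\varepsilon=(C+1)\frac{1-\beta}{\beta}\ge(C+1)E_p(\varepsilon).\tag{3}$$
In particular, $E_p(\varepsilon)/\varepsilon^2$ is nondecreasing.

To state the benchmark, fix a unit vector $e$. Let $P_\pm$ be the law of $w^{-1/r}\xi e$, where $\xi$ takes the values $1,-1,0$ with probabilities
$$w(1\pm h)/2,\qquad w(1\mp h)/2,\qquad 1-w.$$
These laws satisfy the moment bound and have means $\pm\varepsilon e$. Independent draws from $P_\pm$ therefore form an oracle for $f_\pm(x)=\pm\varepsilon\langle e,x\rangle$. The classical two-point argument gives the following bound (Appendix A).

**Lemma 1.** *For every method, one of these two instances satisfies*
$$\mathbf P(\Delta\ge\varepsilon)\ge\tfrac12\,\beta^n\exp\Big(-\sqrt{2n(1-\beta)/\beta}\Big).$$

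**Problem Statement.** *Decide whether some method satisfies $\mathbf P(\Delta>\varepsilon)\le e^{-nE_p(\varepsilon)+o(n)}$ uniformly over all instances, and whether it can do so without being given $\varepsilon$.*

## 3 Related Work

The optimal order of the expected error goes back to Nemirovski and Yudin [1]; see also [2, 3]. High-probability bounds were proved under light tails in [4], and under moment assumptions, by truncation or clipping, in [5, 6, 7, 8]. Lower bounds on quantiles appear in [9, 10], and sharp high-probability rates for heavy-tailed nonsmooth problems are the subject of the recent work [11]. This literature concerns orders of magnitude, whereas our upper and lower bounds have ratio tending to one. Large deviations of particular stochastic gradient methods are analyzed in [12, 13]. We optimize the exponent over all methods.

Sharp constants have been studied for estimating a mean. Catoni [14] and Lee and Valiant [15] attain the Gaussian constant for a scalar mean. Van Parys and Zwart [16] derive optimal scalar estimators for moment classes, and Gupta, Hopkins and Price [17] study the constant in higher dimensions. Lemma 1 is a scalar calculation of this kind, and we claim no novelty for it. The difficulty in optimization lies in the upper bound. The mean of the oracle changes with the query, and each gradient error is multiplied by the unknown vector $x^*-x_i$.

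We use several known ideas. Bounding the exponential of a transformed observation by a function with controlled mean is due to Catoni [14]. Adding a regularizer to cancel a deviation term appears in Zhang and Cutkosky [18]. Tangent bounds in a squared variable are used by Jaakkola and Jordan [19]. Our converse for consistent methods is the Stein–Bahadur change of measure [20], taken at an intermediate law as in the two-sample converse of Zhu et al. [21].

## 4 Methods Tuned to the Accuracy

We need one standard fact about online gradient descent.

**Lemma 2** (Zinkevich [22]). *Let $\Pi_K$ be the projection onto a closed convex set $K$, and let $x_{i+1}=\Pi_K(x_i-\eta\psi_i)$ for arbitrary vectors $\psi_i$ and $\eta>0$. For every $u\in K$,*
$$\sum_{i=1}^n\langle\psi_i,x_i-u\rangle\le\frac{\|x_1-u\|^2}{2\eta}+\frac\eta2\sum_{i=1}^n\|\psi_i\|^2.$$

### 4.1 An Exponential Inequality

The distance $t=\|x^*-x_i\|$ is unknown and can be as large as 2. Replacing it by 2 loses a factor of two in the error. We instead use an inequality that is exact at $t=1$ and depends on $t$ through multiples of $t^2-t$. Weight decay cancels such terms, because
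$$\langle x^*-x_i,\,x_i\rangle=\langle x^*-x_i,\,x^*\rangle-t^2\le-(t^2-t).\tag{4}$$

For $y\ge0$, define
$$\kappa(y)=y\coth y-1,\qquad m(y)=\frac{\cosh y-y/\sinh y}{2(\cosh y-1)}.$$
Throughout, removable singularities are filled in by continuity, and $v/\|v\|=0$ when $v=0$. The function $\kappa$ is an increasing bijection of $[0,\infty)$, and $\kappa(y)\le y$.

**Lemma 3.** *Fix $A>0$ and $r=1+1/\cosh A$, and put*
$$N(u)=(\cosh A-1)\Big(\frac u{\sinh A}\Big)^r,\qquad Q(t)=1+2m(A)(t^2-t).$$
*For $\theta,v\in\mathbb R^d$, let $t=\|\theta\|$ and $y=\operatorname{arsinh}\|v\|$. Then*

1. *$\frac12\le m(A)\le\frac23$, $\ Q(t)\ge\frac23\max\{1,t\}$, and $\ \cosh y-1\le N(\|v\|)$;*
2. *the following inequality holds:*
$$\exp\Big(y\Big\langle\theta,\frac v{\|v\|}\Big\rangle-\kappa(y)(t^2-t)\Big)\le1+\langle\theta,v\rangle+N(\|v\|)\,Q(t).\tag{5}$$

The proof is in Appendix B. With $v=Sg$ and $\theta=\pm e$, equality holds in (5) at every atom $g$ of the laws $P_\pm$.

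### 4.2 Exact and Optimal Error Exponent

Given $n$ and $\delta$, let $\varepsilon$ solve $\beta_p(\varepsilon)^n=\delta$, and take the parameters (2). Set
$$k_p=\max\Big\{1,\frac1{p-1}\Big\},\qquad b=\frac{2a\,m(A)}\beta,\qquad\Gamma=n\lambda\varepsilon,\qquad V=112k_p\Gamma+\frac{84\,\Gamma^2}n.$$
Define the compressed norm and the search direction by
$$y(g)=\operatorname{arsinh}(S\|g\|)\,\mathbf 1\{\|g\|\le(3/\varepsilon)^C\},\qquad \psi(x,g)=y(g)\frac g{\|g\|}+\big(\kappa(y(g))+b\big)x.$$
With $g_i$ the response at $x_i$ and $\psi_i=\psi(x_i,g_i)$, the method is
$$x_1=0,\qquad x_{i+1}=\Pi\big(x_i-\psi_i/\sqrt V\big),\qquad\hat x=\frac1n\sum_{i=1}^nx_i.\tag{6}$$

**Theorem 1.** *Let $p\in(1,\infty]$, $n\ge1$ and $0<\delta\le\frac12$, and put $L=\log(1/\delta)$. On every instance, with probability at least $1-\delta$, the method (6) satisfies*
$$\Delta\le\varepsilon\Big(1+8\sqrt{k_p/L}+10/\sqrt n\Big).$$

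*Proof.* Fix a step $i$ and condition on the past. Put $\theta=x^*-x_i$ and $t=\|\theta\|$. By (2), $N(S\|g\|)=a\|g\|^r$. We claim that for every $g$,
$$\exp\Big(y(g)\Big\langle\theta,\frac g{\|g\|}\Big\rangle-\kappa(y(g))(t^2-t)\Big)\le1+S\langle\theta,g\rangle+a\|g\|^rQ(t).\tag{7}$$
If $\|g\|\le(3/\varepsilon)^C$, this is (5) with $v=Sg$. Otherwise the left side is 1, and
$$a\|g\|^r\ge\frac{3a\|g\|}\varepsilon=\frac{3S\|g\|}r\ge\frac32S\|g\|.$$
Since $Q(t)\ge2t/3$, the right side of (7) is then at least 1.

We have $\mathbf E\|g_i\|^r\le1$ because $r\le p$, and $\langle\theta,\mathbf Eg_i\rangle\le-\Delta_i$ by convexity. Also $1+a=\beta+S\varepsilon$ by (3). Hence (4) and (7) give
$$\begin{aligned}\mathbf Ee^{\langle\theta,\psi_i\rangle}&\le\big(1-S\Delta_i+aQ(t)\big)e^{-b(t^2-t)}\\&=\beta\big(1+\lambda(\varepsilon-\Delta_i)+b(t^2-t)\big)e^{-b(t^2-t)}\le\beta e^{\lambda(\varepsilon-\Delta_i)}.\end{aligned}\tag{8}$$
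Iterating this bound shows that
$$X=\sum_{i=1}^n\big[\langle x^*-x_i,\psi_i\rangle+\lambda(\Delta_i-\varepsilon)\big]$$
satisfies $\mathbf Ee^X\le\beta^n=\delta$. Thus $X\le\log2$ with probability at least $1-\delta/2$.

Lemma 4 in Appendix C shows that $\sum_i\|\psi_i\|^2\le V$ with probability at least $1-\delta/2$. When both events hold, convexity and Lemma 2 yield
$$n\lambda(\Delta-\varepsilon)\le X+\sum_i\langle\psi_i,x_i-x^*\rangle\le\log2+\sqrt V.$$
Finally, $\Gamma\ge2L$ by (3), and $L\ge\log2$. Therefore
$$\frac{\log2+\sqrt V}\Gamma\le\frac{0.42}{\sqrt L}+\sqrt{\frac{56k_p}L}+\sqrt{\frac{84}n}\le8\sqrt{\frac{k_p}L}+\frac{10}{\sqrt n}.\qquad\blacksquare$$

**Corollary 1.** *For every $p\in(1,\infty]$, $d\ge1$ and $0<\varepsilon<1$,*
$$\lim_{n\to\infty}-\frac1n\log\delta_n^*(\varepsilon)=E_p(\varepsilon).$$

*Proof.* Take $0<\varepsilon'<\varepsilon<\varepsilon''<1$. Theorem 1 with $\delta=\beta_p(\varepsilon')^n$ gives $\delta_n^*(\varepsilon)\le e^{-nE_p(\varepsilon')}$ for large $n$. Lemma 1 at $\varepsilon''$ gives $\delta_n^*(\varepsilon)\ge e^{-nE_p(\varepsilon'')-O(\sqrt n)}$. Let $\varepsilon'$ and $\varepsilon''$ tend to $\varepsilon$. ∎

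The bounds also match when $\delta$ tends to zero arbitrarily slowly.

**Corollary 2.** *Suppose $1<L=\log(1/\delta)\le n$, and let $\beta_p(\varepsilon)^n=\delta$. Then*
$$\varepsilon\big(1-1/\sqrt L\big)\le\varepsilon_n^*(\delta)\le\varepsilon\big(1+18\sqrt{k_p/L}\big).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, let $\varepsilon'=\varepsilon(1-1/\sqrt L)$ and $L'=nE_p(\varepsilon')$. Since $E_p(\varepsilon)/\varepsilon^2$ is nondecreasing, $L'\le(\sqrt L-1)^2\le n$. Hence $e^{L'/n}-1\le2L'/n$. By Lemma 1, every method has an instance on which
$$\mathbf P(\Delta\ge\varepsilon')\ge\tfrac12e^{-L'-2\sqrt{L'}}>e^{-(\sqrt{L'}+1)^2}\ge\delta.\qquad\blacksquare$$

### 4.3 Remarks

**Leading Constants.** Suppose $L\to\infty$ and $L/n\to0$. For $1<p\le2$, Corollary 2 gives
$$\varepsilon_n^*(\delta)=(1+o(1))\,K_p\,(L/n)^{1-1/p},\qquad K_p=\sqrt p\,(2-p)^{1/p-1/2},\quad K_2=\sqrt2.\tag{9}$$
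For $p>2$, the expression is the same as for $p=2$.

**When Heavy Tails Cost Nothing.** The exponent under a $p$-th moment bound equals the exponent for bounded gradients whenever $\varepsilon\ge h_p$. A second moment therefore suffices at every accuracy.

**Domain and Computation.** Theorem 1 holds with the same proof on any closed convex subset of $\mathbb B$ that contains the origin. Each step takes $O(d)$ operations and one projection.

## 5 Consistent Methods

Call a sequence of methods, one for each $n$, *consistent* if $\Delta\to0$ in probability on every instance. On a linear objective with a very small slope, such a method must move to the boundary of the ball. Misleading data can then send it to the wrong side, so its errors scale with the diameter. We accordingly allow $0<\varepsilon<2$ in this section.

### 5.1 A Method for All Accuracies

The following method is given neither $\varepsilon$ nor $\delta$. It adjusts its compression level $A_i$ by a second, scalar gradient recursion. Put $\tau=n^{1/6}$, and start from $x_1=0$ and $s_1=0$. After receiving $g_i$, compute
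$$A_i=\kappa^{-1}(s_i),\qquad\rho_i=\min\{\|g_i\|,\tau\},\qquad\nu_i=\frac{\operatorname{arsinh}(\rho_i\sinh A_i)}{A_i},\qquad z_i=\nu_i\frac{g_i}{\|g_i\|},$$
and update
$$x_{i+1}=\Pi\Big(x_i-\frac{z_i}{\tau\sqrt n}\Big),\qquad s_{i+1}=\max\Big\{0,\ s_i+\frac{D(\nu_i,A_i)}{\tau^2\sqrt n}\Big\},\qquad D(\nu,A)=\frac{\kappa(\nu A)-\kappa(A)}{A\kappa'(A)}.\tag{10}$$
At $A=0$, the limiting values are $\nu=\rho$ and $D=(\nu^2-1)/2$. The output is the average of $x_1,\dots,x_n$.

**Theorem 2.** *Let $p\ge2$. For each $0<\varepsilon<2$ there is a constant $c(\varepsilon)$ such that, for all $n$, all $d$ and every instance, the method (10) satisfies*
$$\mathbf P(\Delta>\varepsilon)\le\big(1-\varepsilon^2/4\big)^{n/2}\exp\big(c(\varepsilon)\,n^{5/6}\big).$$

The proof is in Appendix D. In particular, the method is consistent, and its exponent is at least $E_p(\varepsilon/2)$ at every accuracy.

### 5.2 Optimality

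**Theorem 3.** *Let $p\in(1,\infty]$ and $0<\varepsilon<2$. Every consistent sequence of methods satisfies*
$$\limsup_{n\to\infty}-\frac1n\log\sup_{\text{instances}}\mathbf P(\Delta>\varepsilon)\le E_p(\varepsilon/2).$$

*Proof.* Fix $\varepsilon'\in(\varepsilon/2,1)$, and take the parameters (2) and the laws $P_\pm$ for $\varepsilon'$. Let $P_0=\sqrt{P_+P_-}/\beta$. This is a symmetric probability law, and $\mathrm{KL}(P_0\|P_+)=-\log\beta=E_p(\varepsilon')$. Its nonzero atoms have total mass $w/(C\beta)\le w$, so it satisfies the moment bound.

Obtain $P_\gamma$ from $P_0$ by moving a small mass $\gamma>0$ from the positive atom to the negative one. Then $P_\gamma$ is a valid oracle for a linear function whose unique minimizer is $e$. By consistency, $\langle e,\hat x\rangle\to1$ in probability under $P_\gamma$. Hence the event
$$B_n=\{\varepsilon'(1+\langle e,\hat x\rangle)>\varepsilon\}$$
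has probability tending to one under $P_\gamma$. On the instance $(f_+,P_+)$, this event is exactly $\{\Delta>\varepsilon\}$. The data processing inequality gives
$$n\,\mathrm{KL}(P_\gamma\|P_+)\ge\mathbf P_\gamma(B_n)\log\frac1{\mathbf P_+(B_n)}-\log2.$$
Divide by $n$ and let $n\to\infty$. Then let $\gamma\to0$ and $\varepsilon'\to\varepsilon/2$. ∎

For $p\ge2$, Theorems 2 and 3 show that the best exponent of a consistent method is exactly $-\frac12\log(1-\varepsilon^2/4)$. For every $p$ and $\varepsilon<1$, we have $E_p(\varepsilon/2)\le E_p(\varepsilon)/4$. Consistency therefore costs at least a factor of four in the exponent.

## 6 Centered Noise

Much of the literature on clipping bounds the mean subgradient and the noise separately. Consider the instances for which, conditionally on the past,
$$\mathbf Eg\in\partial f(x),\qquad\|\mathbf Eg\|\le G,\qquad\mathbf E\|g-\mathbf Eg\|^p\le1.\tag{11}$$
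A direct application of Theorem 1 would lose a factor $1+G$. This factor can be removed by spending a small fraction of the queries on centering.

**Theorem 4.** *Fix $1<p\le2$ and $G>0$. Suppose $L=\log(1/\delta)\to\infty$ and $L/n\to0$. Then, uniformly in $d$, the minimax quantile over the instances (11) is*
$$(1+o(1))\,K_p\,(L/n)^{1-1/p}.$$

The proof is in Appendix E. The Lipschitz constant does not enter the leading term.

## 7 Concluding Remarks

Measured by its error exponent, stochastic convex optimization on a ball is exactly as hard as deciding between two linear functions. This holds under every moment assumption with $p>1$ and in every dimension, and it determines the optimal constant in the high-probability error bound.

Some questions remain open. For consistent methods with $p<2$, we prove only the converse in Theorem 3. Our constants are sharp as $\delta\to0$, but we do not determine the minimax quantile at a fixed confidence level. The argument also relies on Euclidean geometry, and we do not know the exponents for other norms.

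## References

[1] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[2] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

[3] N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, and M. Erdogdu. Mirror descent strikes again: Optimal stochastic convex optimization under infinite noise variance. *COLT*, 2022.

[4] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[5] A. Nazin, A. Nemirovsky, A. Tsybakov, and A. Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. *Autom. Remote Control*, 2019.

[6] E. Gorbunov, M. Danilova, and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.

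[7] A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. *ICML*, 2023.

[8] Z. Liu and Z. Zhou. Stochastic nonsmooth convex optimization with heavy-tailed noises: High-probability bound, in-expectation rate and initial distance adaptation. arXiv:2303.12277, 2023.

[9] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[10] T. Ma, K. Verchand, and R. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

[11] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260, 2026.

[12] D. Bajović, D. Jakovetić, and S. Kar. Large deviations rates for stochastic gradient descent with strongly convex functions. *AISTATS*, 2023.

[13] A. Armacki, S. Yu, D. Bajović, D. Jakovetić, and S. Kar. Large deviation upper bounds and improved MSE rates of nonlinear SGD: Heavy-tailed noise and power of symmetry. Preprint, 2024.

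[14] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[15] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*, 2021.

[16] B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[17] S. Gupta, S. Hopkins, and E. Price. Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation. *COLT*, 2024.

[18] J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. *NeurIPS*, 2022.

[19] T. Jaakkola and M. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 2000.

[20] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 1960.

[21] S. Zhu, B. Chen, P. Yang, and Z. Chen. Universal hypothesis testing with kernels: Asymptotically optimal tests for goodness of fit. *AISTATS*, 2019.

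[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Supplementary Material

## A Proof of Lemma 1

The errors of any $\hat x\in\mathbb B$ for $f_+$ and $f_-$ sum to $2\varepsilon$, so one of them is at least $\varepsilon$. The responses do not depend on the queries. Conditioning on the method's random seed therefore gives
$$\mathbf P_+(\Delta\ge\varepsilon)+\mathbf P_-(\Delta\ge\varepsilon)\ge\sum\min\{P_+^n,P_-^n\},$$
where the sum is over response sequences.

The measure $\sqrt{P_+P_-}$ has total mass $1-w+w/C=\beta$. Let $P_0=\sqrt{P_+P_-}/\beta$ and $W=\sum_i\xi_i$. Since $\sqrt{P_+/P_-}=e^{A\xi}$, Jensen's inequality gives
$$\sum\min\{P_+^n,P_-^n\}=\beta^n\,\mathbf E_0e^{-A|W|}\ge\beta^n\exp\big(-A\sqrt{\mathbf E_0W^2}\big).$$
Under $P_0$ the $\xi_i$ are symmetric, so $\mathbf E_0W^2=nw/(C\beta)$. Using $A^2\le2(C-1)$, we get
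$$A^2\,\mathbf E_0W^2\le\frac{2na}{C\beta}=\frac{2n(1-\beta)}\beta.\qquad\blacksquare$$

## B Proof of Lemma 3

By continuity, we may assume $t,y>0$. Write $\sigma_y=1/\cosh y$ and $\sigma_A=1/\cosh A$.

**The function $m$.** We use the identity
$$\int_0^\infty\frac{du}{\cosh u+\cosh y}=\frac y{\sinh y}.$$
It follows from the antiderivative $\frac1{\sinh y}\log\frac{\cosh((u+y)/2)}{\cosh((u-y)/2)}$, and the integral equals 1 at $y=0$. Subtracting the identity from its value at $y=0$ gives
$$m(y)=\frac12+\frac{1-y/\sinh y}{2(\cosh y-1)}=\frac12+\frac12\int_0^\infty\frac{\sigma_y\,du}{(1+\cosh u)(1+\sigma_y\cosh u)}.$$
As a function of $\sigma_y\in(0,1]$, the right side has derivative in $(0,\frac12]$, and it equals $\frac23$ at $\sigma_y=1$. Hence
$$\tfrac12\le m\le\tfrac23,\qquad|m(y)-m(A)|\le\tfrac12|\sigma_y-\sigma_A|.\tag{12}$$
It follows that $Q(t)\ge1-m(A)/2\ge\frac23$ for all $t$, and that $Q(t)\ge1+t^2-t\ge t$ for $t\ge1$.

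**The function $N$.** Let $\Lambda=N(\sinh y)/(\cosh y-1)$. Then $\Lambda=1$ at $y=A$, and
$$\frac{d}{dy}\log\Lambda=r\coth y-\frac{\cosh y+1}{\sinh y}=(\sigma_A-\sigma_y)\coth y.$$
Change variables to $\sigma=1/\cosh y$, and use $\sigma(1-\sigma^2)\le\frac25$ on $[0,1]$. This gives
$$\log\Lambda=\int_{\sigma_A}^{\sigma_y}\frac{\sigma-\sigma_A}{\sigma(1-\sigma^2)}\,d\sigma\ge\frac54(\sigma_y-\sigma_A)^2.$$
In particular $\Lambda\ge1$, which completes part 1.

Put $\zeta=m(A)-m(y)$. By (12), $\Lambda-1\ge5\zeta^2$ and $2m(A)-m(y)\ge\frac13$. Therefore
$$\begin{aligned}\Lambda Q(t)-\big[1+m(y)(t^2-1)\big]&=(\Lambda-1)Q(t)+2\zeta(t-1)+\big(2m(A)-m(y)\big)(t-1)^2\\&\ge\tfrac{10}3\zeta^2+2\zeta(t-1)+\tfrac13(t-1)^2\\&\ge\tfrac13(t-1+3\zeta)^2\ge0.\end{aligned}\tag{13}$$

**Two tangent bounds.** Let $F=t\sinh y\coth(ty)$. The product formula for $\sinh$ and the partial fraction expansion of $\coth$ read
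$$\log\frac{\sinh(ty)}{ty}=\sum_{j\ge1}\log\Big(1+\frac{t^2y^2}{j^2\pi^2}\Big),\qquad F=\sum_{j\in\mathbb Z}\frac{y\sinh y}{y^2+j^2\pi^2/t^2}.\tag{14}$$
Every summand is concave in $t^2$. Taking tangents at $t^2=1$ yields
$$\log\frac{\sinh(ty)}{t\sinh y}\le\kappa(y)\frac{t^2-1}2\le\kappa(y)(t^2-t),\tag{15}$$
$$F\le1+(\cosh y-1)\big[1+m(y)(t^2-1)\big]\le1+N(\|v\|)Q(t),\tag{16}$$
where the last inequality is (13).

**Conclusion.** Let $c\in[-1,1]$ be the cosine of the angle between $\theta$ and $v$. By convexity of the exponential,
$$e^{cty}\le\cosh(ty)+c\sinh(ty)=\frac{\sinh(ty)}{t\sinh y}\big(F+\langle\theta,v\rangle\big).$$
Both factors on the right are positive. Bounding them by (15) and (16) proves (5). ∎

## C Size of the Search Directions

**Lemma 4.** *In the setting of Theorem 1, $\sum_i\|\psi_i\|^2\le V$ with probability at least $1-\delta/2$.*

*Proof.* Write $y_i=y(g_i)$. We first bound $y_i$ deterministically. Since $\sinh A=Ch$ and $h^{-2}=1+1/(C^2-1)$,
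$$S(3/\varepsilon)^C=3^CC\,h^{1-C}\le3^CC\exp\Big(\frac1{2(C+1)}\Big)\le e^{1/4}\,3^CC.$$
Using $\operatorname{arsinh}u\le\log(1+2u)$ and $C\ge1$, we obtain $y_i\le\log(3^{C+1}C)\le2.2\,C$. Thus $y_i^2\le5C^2$.

By Lemma 3, $y_i^2\le2(\cosh y_i-1)\le2a\|g_i\|^r$. The inequality $e^u\le1+2u$ on $[0,1]$ then gives, conditionally on the past,
$$\mathbf E\exp\Big(\frac{y_i^2}{5C^2}\Big)\le\exp\Big(\frac{4a}{5C^2}\Big).$$
By iteration and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_iy_i^2\le4na+5C^2\log(2/\delta)\le4na+10C^2L.$$

Equation (3) gives $na\le\Gamma$, $CL\le\Gamma$ and $b\le\frac43\Gamma/n$. Moreover $C\le k_p+\Gamma/n$. Indeed, $C=k_p$ when $\varepsilon<h_p$, and $C\le C^2=1+\lambda\varepsilon$ otherwise. Since $\|\psi_i\|\le2y_i+b$,
$$\sum_i\|\psi_i\|^2\le8\sum_iy_i^2+2nb^2\le32\Gamma+80\Big(k_p+\frac\Gamma n\Big)\Gamma+\frac{4\Gamma^2}n\le V.\qquad\blacksquare$$

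## D Proof of Theorem 2

In this appendix, $A\ge0$ is a free variable. Define
$$\ell_\nu(A)=\log\frac{\sinh(\nu A)}{\nu\sinh A}.$$
The proof rests on two concavity properties.

**Lemma 5.** *Fix $A\ge0$ and $\omega>0$, and let $\nu=\operatorname{arsinh}(\rho\sinh A)/A$. Then $\rho\coth(\omega\nu)$ is a concave nondecreasing function of $\rho^2$, and it equals $\coth\omega$ at $\rho=1$.*

*Proof.* The value at $\rho=1$ is immediate, and the case $A=0$ follows by taking limits. For $A>0$, put $y=A\nu$ and $t=\omega/A$. Then $\rho\coth(\omega\nu)$ is a constant multiple of $F$ in (14), and $\rho^2$ is a constant multiple of $q=\sinh^2y$.

The function $y\sinh y$ is concave and increasing in $q$, because its derivative in $q$ is $\frac12(1/\cosh y+y/\sinh y)$, which is positive and decreasing. The same is true of
$$\frac{\sinh y}y=\Big(\int_0^1\frac{du}{\sqrt{1+u^2q}}\Big)^{-1},$$
because a harmonic mean of positive, concave, nondecreasing functions is concave and nondecreasing. The $j$-th summand of $F$ is
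$$\Big(\frac y{\sinh y}+\frac{j^2\pi^2/t^2}{y\sinh y}\Big)^{-1}.$$
This is a multiple of a weighted harmonic mean of the two functions above, so it is also concave and nondecreasing. Summing over $j$ proves the lemma. ∎

**Lemma 6.** *For every $\nu\ge0$, the function $s\mapsto\ell_\nu(\kappa^{-1}(s))$ is concave on $[0,\infty)$. Its derivative at $s=\kappa(A)$ is $D(\nu,A)$, and $|D(\nu,A)|\le\max\{1,\nu^2\}$.*

*Proof.* We have $\ell_\nu'(A)=(\kappa(\nu A)-\kappa(A))/A$, which gives the derivative. Put $H(A)=A\kappa'(A)$. For $A>0$,
$$D(\nu,A)=\int_1^\nu\frac{H(uA)}{H(A)}\,\frac{du}u.\tag{17}$$
With $v=2A$, we have $H(A)=A(\sinh v-v)/(\cosh v-1)$. Hence
$$\frac{AH'(A)}{H(A)}-1=\frac{v(v\sinh v-2\cosh v+2)}{(\sinh v-v)(\cosh v-1)}=\frac{\sum_{j\ge2}\alpha_j\,v^{2j+1}/(2j+1)!}{\sum_{j\ge2}\gamma_j\,v^{2j+1}/(2j+1)!},$$
where $\alpha_j=(2j-2)(2j+1)$ and $\gamma_j=4^j-2j-2$.

Now $\alpha_2=\gamma_2=10$, $\alpha_{j+1}<3\alpha_j$ and $\gamma_{j+1}>4\gamma_j$. So the sequence $\alpha_j/\gamma_j$ decreases from 1. The displayed ratio is the mean of this sequence under weights proportional to $\gamma_jv^{2j+1}/(2j+1)!$, and these weights increase stochastically with $v$. Consequently $AH'(A)/H(A)$ is nonincreasing and lies in $[1,2]$.

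For $u\ge1$, it follows that $H(uA)/H(A)$ is nonincreasing in $A$ and at most $u^2$. For $u\le1$, it is nondecreasing in $A$ and at most $u$. By (17), $D(\nu,A)$ is nonincreasing in $A$ both when $\nu\ge1$ and when $\nu\le1$, and it obeys the stated bound. The case $A=0$ follows by continuity. ∎

*Proof of Theorem 2.* Put
$$\omega=\operatorname{artanh}(\varepsilon/2),\qquad\beta'=\frac1{\cosh\omega}=\sqrt{1-\varepsilon^2/4},\qquad\lambda'=\tfrac12\sinh\omega\cosh\omega.$$
Let $u_i=(x^*-x_i)/2$, so that $\|u_i\|\le1$. Let $\tilde g_i=\rho_ig_i/\|g_i\|$, and set
$$J_i=\ell_{\nu_i}(\omega)-\ell_{\nu_i}(A_i)=\log\frac{\sinh(\omega\nu_i)}{\rho_i\sinh\omega}.$$
By convexity of the exponential,
$$e^{\omega\langle u_i,z_i\rangle-J_i}\le\sinh\omega\,\big(\rho_i\coth(\omega\nu_i)+\langle u_i,\tilde g_i\rangle\big).$$

Condition on the past, which fixes $A_i$. We have $\mathbf E\rho_i^2\le1$ and $\|\mathbf E\tilde g_i-\mathbf Eg_i\|\le1/\tau$. Lemma 5 and Jensen's inequality give
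$$\begin{aligned}\mathbf Ee^{\omega\langle u_i,z_i\rangle-J_i}&\le\cosh\omega-\sinh\omega\,(\Delta_i/2-1/\tau)\\&=\beta'\big(1+\lambda'(\varepsilon-\Delta_i+2/\tau)\big)\le\beta'e^{\lambda'(\varepsilon-\Delta_i+2/\tau)}.\end{aligned}$$
Thus
$$X=\sum_i\big[\omega\langle u_i,z_i\rangle-J_i+\lambda'(\Delta_i-\varepsilon-2/\tau)\big]$$
satisfies $\mathbf Ee^X\le(\beta')^n$.

Convexity of $\sinh$ gives $\nu_i\le\max\{1,\rho_i\}\le\tau$. Applying Lemma 2 to the recursion for $x_i$, we get
$$\sum_i\langle u_i,z_i\rangle\ge-\tfrac12\tau\sqrt n.$$
Lemma 6, followed by Lemma 2 for the recursion for $s_i$, gives
$$\sum_iJ_i\le\sum_iD(\nu_i,A_i)\big(\kappa(\omega)-s_i\big)\le\tfrac12\big(\kappa(\omega)^2+1\big)\tau^2\sqrt n.$$
On the event $\{\Delta>\varepsilon\}$ we have $\sum_i\Delta_i>n\varepsilon$. Since $\tau=n^{1/6}$, this event implies $X\ge-c(\varepsilon)n^{5/6}$, where
$$c(\varepsilon)=\tfrac12\big(\omega+\kappa(\omega)^2+1\big)+2\lambda'.$$
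Markov's inequality completes the proof. ∎

## E Proof of Theorem 4

**Lower bound.** Take the two instances used in the proof of Corollary 2, with slopes $\pm\varepsilon'$, and divide their objectives and responses by $1+\varepsilon'$. By Minkowski's inequality, the centered $p$-th moments are then at most 1. Since $\varepsilon'\to0$, the instances eventually satisfy (11). The minimax quantile is therefore at least $\varepsilon'/(1+\varepsilon')$, which equals $(1-o(1))K_p(L/n)^{1-1/p}$.

**Upper bound.** Fix an integer $k\ge1$. Use $B=\lfloor n/(k+k^2)\rfloor$ blocks, and put $n'=Bk^2$. Let $\varepsilon$ solve $\beta_p(\varepsilon)^{n'}=\delta$. Take $\psi$ and the parameters (2) for this $\varepsilon$, and put $\Gamma=n'\lambda\varepsilon$. Constants in $O(\cdot)$ may depend on $k,G,p$.

All queries in block $j$ are made at one point $x_j$, with $x_1=0$. Let $\mu_j\in\partial f(x_j)$ be the mean response there. If the oracle can vary its conditional mean between queries, the centering below is unavailable. For this theorem we use the usual convention that the law of a response depends only on the query point.

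Let $c_j$ be the average of the first $k$ responses, projected onto the ball of radius $G$, and put $e_j=\|c_j-\mu_j\|$. Then $e_j\le2G$, and
$$\mathbf E[e_j\mid\text{earlier blocks}]\le3k^{1/p-1}.$$
To see this, split each noise vector according to whether its norm exceeds $k^{1/p}$, and center both parts. The small parts contribute at most $k^{1/p-1}$, by their second moment. The large parts contribute at most $2k^{1/p-1}$, by their first moment.

For each of the remaining $k^2$ responses $g$, form $\psi'=\psi(x_j,g-c_j)+\lambda c_j$. Let $\Psi_j$ be the sum of these vectors. Update $x_{j+1}=\Pi(x_j-\eta\Psi_j)$, and return the average of $x_1,\dots,x_B$.

Conditionally on everything before such a response,
$$\mathbf E\|g-c_j\|^r\le(1+e_j)^2\le1+2(1+G)e_j.$$
Apply (7) to $g-c_j$, and use $Q(t)\le4$ for $t\le2$ and $a/\beta\le\lambda\varepsilon$. The calculation (8) becomes
$$\mathbf E\exp\Big(\langle x^*-x_j,\psi'\rangle+\lambda(\Delta_j-\varepsilon)-8(1+G)\lambda\varepsilon e_j\Big)\le\beta.\tag{18}$$

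Each of the following statements holds with probability at least $1-\delta/3$.

1. The sum of the $n'$ exponents in (18) is at most $\log3$. This is Markov's inequality.
2. We have $B^{-1}\sum_je_j\le3k^{1/p-1}+o(1)$. This follows from the Azuma–Hoeffding inequality, since $L/B\to0$.
3. We have $\sum_j\|\Psi_j\|^2\le V'$ for a deterministic $V'=O(\Gamma+\Gamma^2/n'+n'\lambda^2)$. This follows from $\|\Psi_j\|^2\le k^2\sum\|\psi'\|^2$ and the proof of Lemma 4, with the moment bound $(1+2G)^2$ in place of 1.

Here $\Gamma\ge2L\to\infty$ and $n'\lambda^2=\Gamma^2/(n'\varepsilon^2)$. Also $n'\varepsilon^2\to\infty$, because $L=n'E_p(\varepsilon)\le4E_p(\frac12)\,n'\varepsilon^2$ once $\varepsilon\le\frac12$. Hence $V'=o(\Gamma^2)$.

Choose $\eta=1/\sqrt{V'}$. When all three statements hold, Lemma 2 gives
$$\Delta\le\varepsilon\big(1+24(1+G)k^{1/p-1}+o(1)\big).$$
Finally, $\varepsilon=(1+o(1))K_p(L/n')^{1-1/p}$ and $n'/n\to k/(k+1)$. None of these bounds depends on $d$, and $k$ can be taken arbitrarily large. ∎
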